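# Empirical Risk Minimization Under Every Fixed Distribution: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the classes for which every algorithm that fits the data learns under every fixed distribution, the number of samples being allowed to depend on the distribution and the target. Under the customary measurability assumption, a function class fails to have this property if and only if there are a target and a Cantor set on which members of the class can match the target on any finite set while staying a fixed distance from it on any disjoint closed set. This answers a question of Hanneke and Xu, which was posed for concept classes. The same method gives exact formulas for the largest possible limits of the width of the version space and of the deviation of empirical means. For concept classes, the condition reduces to the absence of two patterns: an independent sequence, and the finite subsets of a Cantor set together with that set. Moreover, solid learnability and probably uniformly approximately correct (PUAC) learnability become equivalent. In model-free learning, exactly one more pattern must be excluded.**

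***Index Terms*—Empirical risk minimization, fixed distribution, PAC learning, shrinking width, universal Glivenko–Cantelli classes.**

## I. Introduction

A basic question of learning theory is whether a hypothesis that fits the data can be trusted. For concept classes, and for sample sizes that do not depend on the distribution, the VC-dimension settles the matter [3], [15]. Once the distribution is fixed, several different properties appear. Vidyasagar and Kulkarni [16] studied the chain

$$\text{uniform convergence}\ \Rightarrow\ \text{PUAC learnability}\ \Rightarrow\ \text{solid learnability}\ \Rightarrow\ \text{PAC learnability}.$$

They identified PUAC learnability with a "shrinking width" property and gave examples that distinguish members of the chain. All of these examples are built from the finite subsets of an interval. One may therefore ask whether they are curiosities, or whether they exhibit the general mechanism by which empirical risk minimization (ERM) fails.

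This paper answers the question for properties that are required to hold *universally*, that is, under each fixed distribution separately. This is the relevant requirement when the distribution is unknown but does not change as data accumulate [5]. Many classes of infinite VC-dimension meet it.

The closest earlier results concern uniform convergence. Talagrand [12] characterized it under a single distribution. The universal version was studied by Dudley, Giné, and Zinn [6]. Van Handel [13] characterized it for *separable* classes by the absence of an independent sequence, and pointed out that his result does not extend to the class of finite sets. Vapnik and Chervonenkis showed that one-sided uniform convergence is equivalent to "strict consistency," a strengthening of the success of ERM [14, Ch. 3].

These results do not tell us when ERM itself succeeds. It does so universally on the finite subsets of $[0,1]$, although uniform convergence fails, and it ceases to do so when the single concept $[0,1]$ is added. Hanneke and Xu [8] classified the learning rates of ERM under the assumption that it succeeds universally, and left open the characterization of the classes that satisfy this assumption.

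We give that characterization, for functions as well as for concepts. The main result (Theorem 1) expresses the largest asymptotic deviation, over all distributions, by a combinatorial condition in which no probability appears. For concept classes the results are summarized below. The patterns are defined in Section III. Among them, (F) and (F+) are essentially the two classes of [16, Example 3].

| Property, required under every distribution | Holds if and only if these patterns are absent |
|---|---|
| PAC learnability (essentially [13]) | (I) |
| Success of ERM on noise-free data; solid learnability; PUAC learnability | (I), (F+) |
| Success of ERM in model-free learning | (I), (F+), (F−) |
| Uniform convergence of empirical probabilities | (I), (F) |

Section II states the problems and the known results that are used. Section III introduces the combinatorial conditions, with examples. The main theorem is proved in Section IV and applied to function classes in Section V. Sections VI and VII treat concept learning and model-free learning, respectively. Section VIII returns to the choice of representatives discussed in [16], and Section IX concludes.

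## II. Problem Statements and Summary of Known Results

Throughout, $X$ is a complete separable metric space and $P$ is a Borel probability measure on $X$. Measures are completed when necessary. The samples $x_1,x_2,\ldots$ are i.i.d. with law $P$, and $\mathbf x=(x_1,\ldots,x_m)$. A *Cantor set* is a subset of $X$ homeomorphic to $\{0,1\}^{\mathbb N}$.

A family $\{f_t:t\in T\}$ of maps from $X$ to $[0,1]$ is *admissible* if $T$ is a Polish space and $(t,x)\mapsto f_t(x)$ is Borel. Concepts are identified with their indicator functions. **All given classes are assumed to be admissible**, as in [5]. This covers countable classes and the class of finite sets. Some such assumption is needed: under the continuum hypothesis, a consistent algorithm can fail on a class of VC-dimension one [3, Appendix].

### A. Learning an Unknown Target

Let $d_P(f,g)=E_P|f-g|$. For a function class $\mathcal F$ and $f\in\mathcal F$, put

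$$\psi_m(f;\mathbf x):=\sup\{d_P(f,g): g\in\mathcal F,\ g(x_i)=f(x_i)\text{ for all }i\le m\},$$

$$\phi_m(\mathbf x):=\sup_{f\in\mathcal F}\psi_m(f;\mathbf x).$$

Thus $\psi_m$ is the worst error of a hypothesis consistent with the data. Both quantities are nonincreasing in $m$.

*Definition 1:* With respect to $P$, the class $\mathcal F$ is

- *pointwise solidly learnable* if $\psi_m(f;\cdot)\to0$ in probability for each $f\in\mathcal F$;
- *solidly learnable* if this convergence is uniform in $f$;
- *PUAC learnable* if $\phi_m\to0$ in probability.

The last condition is the shrinking width property, which is equivalent to the original definition of PUAC learnability by [16, Theorem 4]. Each condition implies the one before it. A property holds *universally* if it holds for every $P$.

### B. Uniform Convergence and Model-Free Learning

Write $\hat E(f;\mathbf x)=m^{-1}\sum_i f(x_i)$, and write $\hat P(C)$ for the empirical probability of a set $C$. A class has *uniform convergence of empirical means* (UCEM) if $\sup_f|E_Pf-\hat E(f;\mathbf x)|\to0$ in probability. For collections of sets the property is denoted by UCEP.

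In model-free learning of a concept class $\mathcal C$, the pairs $(x_i,y_i)$ are i.i.d. with an arbitrary law $\overline P$ on $X\times\{0,1\}$. Let $J(C)=\overline P\{I_C(x)\ne y\}$, let $\hat J(C)$ be its empirical counterpart, and let $J^*=\inf_{C\in\mathcal C}J(C)$. Put

$$e_m:=\sup\{J(C)-J^*: C\text{ minimizes }\hat J\text{ over }\mathcal C\}.$$

*Definition 2:* ERM *succeeds under* $\overline P$ if $e_m\to0$ in probability.

The question of [8] is to characterize the classes for which ERM succeeds under every $\overline P$ with $J^*=0$.

### C. Summary of Relevant Known Results

*Fact 1 [15], [16, Theorems 5 and 7]:* Let $N(\mathbf x)$ be the number of traces of a collection $\mathcal C$ on the sample. Then $\mathcal C$ has UCEP if and only if $E\ln N(\mathbf x)/m\to0$. In that case $\mathcal C$ is PAC learnable, and $\{C\Delta D:C,D\in\mathcal C\}$ has UCEP.

*Fact 2 [2]:* A concept class is PAC learnable under $P$ if and only if it is totally bounded with respect to $d_P$.

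*Fact 3 [9]:* If $G\subseteq X^k$ is measurable, then almost surely

$$m^{-k}\,\#\{\text{distinct }i_1,\ldots,i_k\le m:(x_{i_1},\ldots,x_{i_k})\in G\}\to P^k(G).$$

*Fact 4 (projection and selection, [10, Theorems 18.1 and 21.10]):* Let $Y,T$ be Polish, let $R\subseteq Y\times T$ be Borel, and let $\mu$ be a Borel probability on $Y$. The projection of $R$ onto $Y$ is $\mu$-measurable. It contains a Borel set $Y_0$ of the same measure on which there is a Borel map $\tau$ with $(y,\tau(y))\in R$.

Fact 4 also gives the measurability of the suprema above, and of the sets defined below by quantifying over a class.

## III. Separation of Cantor Sets

It is economical to treat all of our problems at once. Consider two admissible families with a common parameter, satisfying

$$0\le b_t\le a_t\le1,\qquad t\in T.\tag{1}$$

One should think of $a_t$ as the loss seen on the sample and of $b_t$ as the loss by which the hypothesis is judged.

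*Definition 3:* Let $0\le\alpha<\beta\le1$. The family (1) *separates* a Cantor set $K$ *at levels* $(\alpha,\beta)$ if, for every nonempty finite $F\subseteq K$ and every closed $L\subseteq K\setminus F$, there is a $t$ with

$$a_t\le\alpha\ \text{ on }F,\qquad b_t\ge\beta\ \text{ on }L.$$

The *separation index* $\gamma$ is the supremum of $\beta-\alpha$ over all such $K,\alpha,\beta$. It is zero if no Cantor set is separated.

Three choices are used for a function class $\mathcal F$.

1. For a target $f\in\mathcal F$, take $t=g\in\mathcal F$, $a_t=I_{\{g\ne f\}}$, and $b_t=|g-f|$. Denote the index by $\gamma(f)$. It is the supremum of those $\epsilon$ for which, on some Cantor set, every pair $F,L$ admits a $g\in\mathcal F$ with
$$g=f\ \text{ on }F,\qquad |g-f|\ge\epsilon\ \text{ on }L.\tag{2}$$
2. Take the same functions with $t=(f,g)$, so that $f$ in (2) may also depend on $F$ and $L$. Denote the index by $\gamma_2(\mathcal F)$.
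3. Take $t=f$ and $a_t=b_t=f$. Denote the index by $\gamma_1(\mathcal F)$.

For concept classes we shall obtain more rigid obstructions. A *trace* on $K$ is a set $C\cap K$ with $C$ in the class. Let $\mathcal C^c$ denote the class of complements of members of $\mathcal C$.

*Definition 4:* A concept class $\mathcal C$ *contains* one of the following patterns if the stated condition holds, for $\mathcal C$ or for $\mathcal C^c$, on some Cantor set $K$.

- **(I)** Under some homeomorphism of $K$ with $\{0,1\}^{\mathbb N}$, every set $\{\omega:\omega_n=1\}$ is a trace.
- **(F)** Every nonempty finite subset of $K$ is a trace.
- **(F+)** Condition (F) holds, and $K$ is a trace.
- **(F−)** Condition (F) holds, and there are a finite set $S\subseteq X$ and a concept $H$ such that every concept agreeing with $H$ on $S$ is disjoint from $K$.

Pattern (I) is a topological form of the Boolean $\sigma$-independent sequences of [13]. Note that (F) is inherited by Cantor subsets of $K$.

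*Example 1:* The finite subsets of $[0,1]$ contain (F) and none of the other patterns. Adding the concept $[0,1]$ produces (F+) but not (I). Adding instead a new point $2$ to the space, and the single concept $\{2\}$, produces (F−) with $S=\{2\}$, but neither (F+) nor (I). Hence the four rows of the table in Section I describe different properties. ■

*Example 2:* This example explains the closed sets in Definition 3. Let $\mathcal F$ consist of the polynomials that map $[0,1]$ into itself, and let $f=0$. Given $F$ and $L$, put $p(x)=\prod_{z\in F}(x-z)^2$. The polynomials $1-(1-p)^n$ vanish on $F$ and tend to one uniformly on $L$. Thus $\gamma(f)=1$.

However, no other member of $\mathcal F$ agrees with $f$ on an infinite set, so there is no counterpart of (I) for exact agreement. By continuity, no member vanishes on $F$ and stays away from zero on all of $K\setminus F$, so there is no counterpart of (F+) either. ■

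## IV. The Largest Asymptotic Deviation

For a family satisfying (1), define

$$D_m(\mathbf x):=\sup_{t\in T}\,[E_Pb_t-\hat E(a_t;\mathbf x)].$$

*Theorem 1:* Let $\gamma$ be the separation index of the family.

i) For every $P$, we have $\limsup_m D_m\le\gamma$ almost surely.

ii) Suppose the family separates $K$ at levels $(\alpha,\beta)$, and let $P$ be any nonatomic probability on $K$. For every $m$, every $\mathbf x\in K^m$, and every $\eta>0$, there is a $t$ with $a_t(x_i)\le\alpha$ for all $i$ and $E_Pb_t\ge\beta-\eta$. In particular, $D_m\ge\beta-\alpha$.

The proof of i) has two stages. A persistent deviation is first localized to a set of positive measure, and a Cantor set is then constructed inside that set.

### A. Localizing the Deviation

Fix $P$. Let $\mathbb B$ be the set of measurable maps $X\to[0,1]$, modulo null sets, with the weak topology of $L^2(P)$. It is compact and metrizable. Write $w^{\otimes k}$ for the function $w(z_1)\cdots w(z_k)$. Given levels $\alpha<\beta$, put

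$$A_t:=\{a_t\le\alpha\},\qquad B_t:=\{b_t\ge\beta\}.$$

These sets are disjoint by (1). The map $t\mapsto I_{B_t}\in\mathbb B$ is Borel, by Fubini's theorem.

*Definition 5:* A Borel set $E$ with $P(E)>0$ is *critical at levels* $(\alpha,\beta)$ if there is a $u\in\mathbb B$, positive almost everywhere on $E$, with the following property. For every neighborhood $U$ of $u$, every $k\ge1$, and almost every $\mathbf z\in E^k$, there is a $t$ with $\mathbf z\in A_t^k$ and $I_{B_t}\in U$.

This is a one-sided relative of Talagrand's criterion [12]. It keeps track of what the functions do away from the sample. We begin with a counting lemma.

*Lemma 1:* Let $\mathcal A$ be a countable algebra that generates the Borel sets. Let $\mathcal N$ be a countable collection of measurable subsets of the powers $X^k$, with $\mathcal A\subseteq\mathcal N$. Almost every sample sequence has the following property. Given any sets $\Lambda_m\subseteq\{1,\ldots,m\}$ for infinitely many $m$, there are a subsequence and a Borel $h:X\to[0,1]$ such that, along the subsequence,

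$$m^{-k}\,\#\{\text{distinct }i_1,\ldots,i_k\in\Lambda_m:(x_{i_1},\ldots,x_{i_k})\in N\}\to\int_Nh^{\otimes k}\,dP^k\tag{3}$$

for every $N\subseteq X^k$ in $\mathcal N$.

*Proof:* Call a finite union of products of members of $\mathcal A$ *elementary*. Almost surely, Fact 3 holds simultaneously for the members of $\mathcal A$ and for the countably many sets $N\Delta R$ with $N\in\mathcal N$ and $R$ elementary. Fix such a sample sequence.

By a diagonal argument, the limit

$$\nu(A)=\lim m^{-1}\#\{i\in\Lambda_m:x_i\in A\}$$

exists along a subsequence for all $A\in\mathcal A$. It is finitely additive and satisfies $0\le\nu\le P$. It therefore extends to a measure with a density $h$ taking values in $[0,1]$.

Tuples with a repeated index number $O(m^{k-1})$, so (3) holds for elementary sets. Replacing $N$ by an elementary $R$ changes the right side of (3) by at most $P^k(N\Delta R)$, and the left side by at most $P^k(N\Delta R)+o(1)$. Since $P^k(N\Delta R)$ can be made arbitrarily small, (3) follows. ■

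*Lemma 2:* Suppose $c>0$ and $\limsup_mD_m>c$ with positive probability. Then there is a critical set at levels $(\alpha,\beta)$ with $\beta-\alpha>c$.

*Proof:* Choose an integer $q$ such that $\limsup D_m>c+2/q$ with positive probability. Let $V=\{0,1/q,\ldots,1\}$. Round $a_t$ up and $b_t$ down to values in $V$. This lowers $D_m$ by at most $2/q$, and it does not change $A_t$ or $B_t$ for levels in $V$. We may thus assume that all functions take values in $V$.

For $\alpha,\beta\in V$, for $U$ in a countable base of $\mathbb B$, and for $k\ge1$, let $N(\alpha,\beta,U,k)$ be the set of $\mathbf z\in X^k$ for which *no* $t$ satisfies both

$$a_t(z_i)\le\alpha\ \text{ for all }i,\qquad I_{\{b_t\ge\beta\}}\in U.$$

Include these sets in $\mathcal N$. Fix a sample sequence that has the property of Lemma 1 and satisfies $\limsup D_m>c$. There are then $c'>c$ and, for infinitely many $m$, parameters $t_m$ with

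$$E_Pb_{t_m}-\hat E(a_{t_m};\mathbf x)\ge c'.\tag{4}$$

Put $\Lambda_m^\alpha=\{i\le m:a_{t_m}(x_i)=\alpha\}$. Pass to a subsequence along which each $\Lambda_m^\alpha$ has a limit $h_\alpha$ in the sense of (3), and each $I_{\{b_{t_m}=\beta\}}$ has a limit $v_\beta$ in $\mathbb B$. Then $\sum_\alpha h_\alpha=\sum_\beta v_\beta=1$ almost everywhere, and (4) gives

$$\int\sum_{\alpha,\beta\in V}(\beta-\alpha)\,h_\alpha v_\beta\,dP\ge c'.$$

The weights $h_\alpha v_\beta$ sum to one. Hence there are $\alpha,\beta$ with $\beta-\alpha>c$ such that $E=\{h_\alpha v_\beta>0\}$ has positive measure.

The indicators of the sets $B_{t_m}$ converge to $u=\sum_{\beta'\ge\beta}v_{\beta'}$, which is positive on $E$. Let $U$ be a basic open set containing $u$. For large $m$ in the subsequence, the parameter $t_m$ shows that no tuple indexed by $\Lambda_m^\alpha$ lies in $N=N(\alpha,\beta,U,k)$. By (3), $\int_Nh_\alpha^{\otimes k}\,dP^k=0$. Thus $N\cap E^k$ is null, and $E$ is critical. ■

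### B. Constructing the Cantor Set

Let $\Sigma_n=\{0,1\}^n$. Call a subset of a finite power of $E$ *large* if it is compact and has positive product measure. By inner regularity, every measurable set of positive measure has a large subset. The next lemma follows the approach of Eggleston [7] and Mycielski [11] to finding products of perfect sets.

*Lemma 3:* Let $E$ be a Borel set of positive measure containing no atom of $P$. For each $n\ge1$, let $\Pi_n$ be a property such that every large subset of $E^{\Sigma_n}$ has a large subset with property $\Pi_n$. Then there is a Cantor set $K\subseteq E$ which, for each $n$, can be partitioned into nonempty cells $K_s$, $s\in\Sigma_n$, of diameter at most $2^{-n}$, such that $\prod_{s\in\Sigma_n}K_s$ is contained in a set with property $\Pi_n$.

*Proof:* We use two operations on a large set $\Omega\subseteq E^{\Sigma_n}$.

*Doubling.* Let $\Omega^+$ consist of those $\mathbf z\in E^{\Sigma_{n+1}}$ such that

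$$(z_{s\sigma(s)})_{s\in\Sigma_n}\in\Omega\quad\text{for every }\sigma:\Sigma_n\to\{0,1\}.$$

This set is compact. It is obtained by duplicating one coordinate at a time, each time requiring membership for both copies. By the Cauchy–Schwarz inequality, such a step turns a set of measure $p$ into one of measure at least $p^2$. Hence $\Omega^+$ is large.

*Shrinking.* Almost every point of $\Omega$ has distinct coordinates. Such points are covered by countably many products of pairwise disjoint closed balls of diameter at most $2^{-n}$. Hence $\Omega$ has a large subset whose coordinate projections are pairwise disjoint and have diameter at most $2^{-n}$.

Start with any large $\Omega_0\subseteq E$. Given $\Omega_{n-1}$, choose a large subset of $\Omega_{n-1}^+$ with property $\Pi_n$, and shrink it to obtain $\Omega_n$. Let $X_s$ be the projection of $\Omega_n$ onto the coordinate $s\in\Sigma_n$. Then $X_{s0}$ and $X_{s1}$ are disjoint nonempty compact subsets of $X_s$. Consequently

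$$K=\bigcap_n\bigcup_{s\in\Sigma_n}X_s$$

is a Cantor set. Put $K_s=K\cap X_s$.

It remains to show that $\prod_sK_s\subseteq\Omega_n$. Take $z_s\in K_s$ for each $s\in\Sigma_n$. For $r>n$, let $s^{(r)}\in\Sigma_r$ index the cell containing $z_s$, and take any $\mathbf w\in\Omega_r$. Applying the definition of doubling $r-n$ times shows that $(w_{s^{(r)}})_{s\in\Sigma_n}\in\Omega_n$. Each coordinate of this point is within $2^{-r}$ of the corresponding $z_s$. Since $\Omega_n$ is closed, it contains $(z_s)$. ■

In Mycielski's theorem, the constraints to be imposed hold almost everywhere. Here the sets $B_t$ may have small measure and may vary wildly with $t$. We therefore choose $t$ according to the set of configurations that have survived so far.

*Lemma 4:* If $E$ is critical at levels $(\alpha,\beta)$, then the family separates a Cantor subset of $E$ at these levels.

*Proof:* Let $u$ be as in Definition 5. If $z\in E$ were an atom, then $\{w:w(z)>0\}$ would be a neighborhood of $u$, and some $t$ would satisfy $z\in A_t\cap B_t$. So $E$ contains no atom.

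For a nonempty proper subset $S$ of $\Sigma_n$, say that $\Omega\subseteq E^{\Sigma_n}$ *resolves* $S$ if there is a map $\tau$, depending only on $\mathbf z_S=(z_s)_{s\in S}$, such that for all $\mathbf z\in\Omega$

$$z_s\in A_{\tau(\mathbf z_S)}\quad(s\in S),\qquad z_s\in B_{\tau(\mathbf z_S)}\quad(s\notin S).\tag{5}$$

We claim that every large $\Omega$ has a large subset that resolves $S$. Let $k=2^n-|S|$. For any measurable $G\subseteq X^k$, the function

$$w\mapsto\int_Gw^{\otimes k}\,dP^k$$

is continuous on $\mathbb B$. This is clear when $G$ is a product set, and the general case follows by uniform approximation.

The set of $\mathbf y\in E^S$ whose section $\Omega_{\mathbf y}\subseteq E^k$ has positive measure is itself of positive measure. For each such $\mathbf y$, the set

$$\Big\{w\in\mathbb B:\int_{\Omega_{\mathbf y}}w^{\otimes k}\,dP^k>0\Big\}$$

is a neighborhood of $u$. Because $u$ has a countable neighborhood base, the exceptional null set in Definition 5 can be taken to be the same for all neighborhoods. Hence almost every such $\mathbf y$ admits a $t$ with

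$$\mathbf y\in A_t^S,\qquad P^k(\Omega_{\mathbf y}\cap B_t^k)>0.\tag{6}$$

Condition (6) is Borel in $(\mathbf y,t)$. By Fact 4, there is a Borel choice $t=\tau(\mathbf y)$ on a Borel set of positive measure. By Fubini's theorem, (5) then holds on a subset of $\Omega$ of positive measure. This proves the claim.

Resolving $S$ is inherited by subsets. Thus every large set has a large subset that resolves all the nonempty proper subsets of $\Sigma_n$. Take this as $\Pi_n$, and let $K$ be given by Lemma 3.

Let $F$ and $L$ be as in Definition 3. We may assume that $L$ is nonempty. Choose $n$ so large that each cell meeting $F$ contains just one point of $F$ and no point of $L$. Let $S$ index these cells, let $\mathbf y$ list the points of $F$, and put $t=\tau(\mathbf y)$. For any $\xi\in L$, the points $\mathbf y$ and $\xi$ can be completed to a member of $\prod_sK_s$. By (5), $F\subseteq A_t$ and $\xi\in B_t$. Since $t$ does not depend on $\xi$, we have $L\subseteq B_t$. ■

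*Proof of Theorem 1:* If i) fails, then $\limsup D_m>c$ with positive probability for some $c>\gamma$. Lemmas 2 and 4 give a Cantor set separated at levels with $\beta-\alpha>c$, which is impossible.

For ii), let $F=\{x_1,\ldots,x_m\}$. Since $P(F)=0$, there is a closed $L\subseteq K\setminus F$ with $P(L)\ge1-\eta$. The parameter supplied by Definition 3 has the required properties. ■

## V. Necessary and Sufficient Conditions for Function Classes

### A. Consistent Algorithms

*Theorem 2:* Let $\mathcal F$ be a function class and let $f\in\mathcal F$. For every $P$, almost surely

$$\lim_m\psi_m(f;\mathbf x)\le\gamma(f),\qquad\lim_m\phi_m(\mathbf x)\le\gamma_2(\mathcal F).$$

Conversely, for every $\epsilon<\gamma(f)$ there is a $P$ under which $\psi_m(f;\mathbf x)\ge\epsilon$ almost surely for all $m$. The same is true of $\phi_m$ and $\gamma_2(\mathcal F)$. In particular:

- $\mathcal F$ is universally pointwise solidly learnable if and only if $\gamma(f)=0$ for all $f\in\mathcal F$;
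- $\mathcal F$ is universally PUAC learnable if and only if $\gamma_2(\mathcal F)=0$.

*Proof:* Use the first choice in Section III. A hypothesis consistent with $f$ has $\hat E(a_t;\mathbf x)=0$. Hence $\psi_m\le D_m$, and Theorem 1 i) gives the upper bound. If $0<\epsilon<\gamma(f)$, then some Cantor set is separated at levels $(0,\epsilon)$, and Theorem 1 ii) gives the converse. The second choice in Section III handles $\phi_m$ in the same way. ■

It is shown in [16, Lemma 1] that $\phi_m$ converges almost surely to a constant. Theorem 2 identifies the supremum of that constant over all distributions as $\gamma_2(\mathcal F)$.

The only property of the loss that was used is (1). The theorem therefore holds for labels in any Polish space, with $|y-y'|$ replaced by any Borel loss with values in $[0,1]$ that vanishes on the diagonal. This includes classification with infinitely many labels.

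*Example 3:* The two properties in Theorem 2 differ for function classes. Let $c$ be a Borel injection of the nonempty finite subsets of $X=[0,1]$ into $[0,1/2)$, in the spirit of [16, Example 1]. Let $\mathcal F$ consist of the functions

$$f_F\equiv c(F),\qquad g_F=c(F)+\tfrac12I_{X\setminus F}.$$

Functions with different indices $F$ agree nowhere, so $\gamma(f)=0$ for every target. The pairs $(f_F,g_F)$ show that $\gamma_2(\mathcal F)\ge1/2$. ■

### B. Uniform Convergence

*Theorem 3:* The number $\gamma_1(\mathcal F)$ is the smallest $c\ge0$ such that, for every $P$,

$$\limsup_m\ \sup_{f\in\mathcal F}\,[E_Pf-\hat E(f;\mathbf x)]\le c\quad\text{almost surely}.$$

The class $\mathcal F$ has UCEM universally if and only if $\gamma_1(\mathcal F)=\gamma_1(1-\mathcal F)=0$.

*Proof:* Apply Theorem 1 with $a_t=b_t=f$, and then with $a_t=b_t=1-f$. The lower bound in part ii) holds for every $m$, so it also rules out convergence in probability. ■

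If $\mathcal F$ is a class of loss functions, then by [14, Ch. 3] the condition $\gamma_1(\mathcal F)=0$ characterizes the strict consistency of ERM under all distributions. No separability is assumed. The corresponding question of exact scales in the distribution-free setting is studied in [1].

## VI. Concept Classes

For concepts, $\gamma(f)$ is either zero or one. Thus, if consistent algorithms fail under one distribution, there is another under which almost every sample admits consistent concepts with error arbitrarily close to one. We now show that only two patterns can be responsible.

### A. Decomposing the Sample Space

*Definition 6:* A Borel set $E$ with $P(E)>0$ is *wild for* $\mathcal C$ if, for every $k\ge1$ and almost every $\mathbf z\in E^k$, there is a $C\in\mathcal C$ with $\mathbf z\in C^k$ and $P(C\cap E)=0$. It is called *wild* if it is wild for $\mathcal C$ or for $\mathcal C^c$.

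A wild set contains no atom, and its Borel subsets of positive measure are wild for the same class.

*Lemma 5:* A set that is wild for $\mathcal C$ contains a Cantor set on which $\mathcal C$ satisfies (F).

*Proof:* By Fact 4, the concept in Definition 6 can be chosen as a Borel function $C(\mathbf z)$ on a Borel set $Y_k$ of full measure in $E^k$. The set

$$R_k=\{(\mathbf z,\xi)\in Y_k\times E:\xi\notin C(\mathbf z)\}$$

has full measure in $E^{k+1}$. In Lemma 3, let $\Pi_n$ be the property that, for every member of the set and every $1\le k<2^n$, all subtuples with $k+1$ distinct indices lie in $R_k$. Achieving this only requires removing a null set.

Any $k+1$ distinct points of the resulting set $K$ lie in distinct cells for large $n$, and so form a member of $R_k$. (This is Mycielski's theorem [11].) Hence $C(\mathbf z)\cap K=\{z_1,\ldots,z_k\}$ whenever $z_1,\ldots,z_k$ are distinct points of $K$. ■

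The argument for the next lemma is known; see [4], [13].

*Lemma 6:* Suppose $\mathcal C$ does not contain (I). Then every Borel set $E$ of positive measure has Borel subsets $E_1,\ldots,E_r$ of positive measure such that each $C\in\mathcal C$ satisfies $P(C\cap E_i)=0$ or $P(E_i\setminus C)=0$ for some $i$.

*Proof:* Suppose not. Start with a compact $X_\emptyset\subseteq E$ of positive measure. Given compact sets $X_s$, $s\in\Sigma_{n-1}$, of positive measure, there is a concept $C_n$ that splits each of them into two parts of positive measure. Choose compact sets $X_{s1}\subseteq X_s\cap C_n$ and $X_{s0}\subseteq X_s\setminus C_n$ of positive measure and diameter at most $2^{-n}$. On the resulting Cantor set, the trace of $C_n$ is $\{\omega_n=1\}$. This is (I). ■

*Lemma 7:* Suppose $\mathcal C$ does not contain (I). For every $P$ there is a countable, possibly empty, union $W$ of wild sets such that $\{C\setminus W:C\in\mathcal C\}$ has UCEP.

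*Proof:* We first show that a wild set exists whenever $\mathcal C$ lacks UCEP. After passing to $\mathcal C^c$ if necessary, there is a $c>0$ such that

$$\limsup_m\sup_C[\hat P(C)-P(C)]>c$$

with positive probability. Apply Lemma 2 with $a_t=b_t=1-I_C$. It gives a critical set $E$, with $A_t=C$ and $B_t=X\setminus C$.

Choose $E_1,\ldots,E_r\subseteq E$ by Lemma 6. The set

$$\Big\{w:\int_{E_i}w\,dP>0\text{ for all }i\Big\}$$

is a neighborhood of $u$. Hence almost every tuple from $E$ lies in a concept $C$ with $P(E_i\setminus C)>0$ for all $i$. Such a concept must be null on some $E_i$.

Suppose no $E_i$ is wild for $\mathcal C$. Then for each $i$ there is a set of tuples from $E_i$, of positive measure, none of which lies in a concept that is null on $E_i$. Concatenating these tuples contradicts the preceding paragraph. So a wild set exists.

Now choose a countable union $W$ of wild sets of the largest possible measure. If $P(W)=1$, there is nothing more to prove. Otherwise let $Q=P(\,\cdot\mid X\setminus W)$. If $E$ were wild with respect to $Q$, then $E\setminus W$ would be wild with respect to $P$, contrary to maximality. Therefore $\mathcal C$ has UCEP under $Q$. The sample points outside $W$ are i.i.d. with law $Q$, and their proportion tends to $1-P(W)$. The conclusion follows. ■

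### B. The Characterization

*Theorem 4:* For a concept class $\mathcal C$, the following are equivalent.

i) $\mathcal C$ contains neither (I) nor (F+).

ii) For every $P$ there is a Borel set $W$ such that any two concepts agree almost everywhere on $W$, and $\{C\setminus W:C\in\mathcal C\}$ has UCEP.

iii) $\mathcal C$ is universally PUAC learnable.

iv) $\mathcal C$ is universally solidly learnable.

v) ERM succeeds under every $\overline P$ with $J^*=0$.

vi) $\mathcal C$ is universally pointwise solidly learnable.

*Proof:* i) ⇒ ii) Take $W$ from Lemma 7. Let $E$ be wild for $\mathcal C$, and suppose $P(H\cap E)>0$ for some $H\in\mathcal C$. Then $H\cap E$ is wild for $\mathcal C$. By Lemma 5 it contains a Cantor set satisfying (F), and this Cantor set is the trace of $H$. That is (F+). Hence every concept is null on $E$. In the same way, every concept has full measure in a set that is wild for $\mathcal C^c$. So any two concepts agree almost everywhere on $W$.

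ii) ⇒ iii), v) We have $d_P(C,H)=P((C\Delta H)\setminus W)$. By Fact 1, the sets $(C\Delta H)\setminus W$ have UCEP. Thus there are random variables $\rho_m$, tending to zero in probability, such that

$$d_P(C,H)\le\hat P(C\Delta H)+\rho_m\qquad\text{for all }C,H\in\mathcal C.\tag{7}$$

In particular $\phi_m\le\rho_m$, which gives iii).

Next let $\overline P$ have marginal $P$ and $J^*=0$. Given $\eta>0$, fix $H$ with $J(H)\le\eta$. An empirical minimizer $C$ satisfies $\hat P(C\Delta H)\le2\hat J(H)$. By (7),

$$J(C)\le\eta+2\hat J(H)+\rho_m.$$

The right side converges in probability to a number no larger than $3\eta$. This gives v).

The implications iii) ⇒ iv) ⇒ vi) and v) ⇒ vi) are immediate.

vi) ⇒ i) Complementation affects neither distances nor consistency, so it suffices to consider patterns that hold for $\mathcal C$. Under (F+), let $P$ be nonatomic on $K$ and let the target contain $K$. The concept whose trace is the set of sample points is consistent and has error one.

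Under (I), let $P$ be the fair coin-tossing measure on $K$, let $C_n$ have trace $\{\omega_n=1\}$, and take $C_1$ as the target. The events that $C_n$ agrees with $C_1$ on the sample, for $n\ge2$, are independent and have probability $2^{-m}$. Almost surely one of them occurs, so $\psi_m\ge1/2$. ■

The equivalence of i) and v) answers the question of [8]. Statement ii) shows that the structure of [16, Example 4] is general: there is a part of the space on which the concepts cannot be distinguished, and empirical probabilities converge uniformly on the rest.

*Example 4:* The equivalence of iii) and iv) depends on quantifying over all distributions. Let $P$ be uniform on $[0,1]$, and let $\mathcal C$ consist of the sets $[0,1/2]\cup F$ and $(1/2,1]\cup F$ with $F$ finite. For any target, with probability $1-2^{-m}$ the sample contains a negative example, which excludes all concepts of the other type. So $\mathcal C$ is solidly learnable under $P$. But every sample is contained in a concept of each type, so $\phi_m=1$. Accordingly, (F+) holds on any Cantor subset of $[0,1/2]$. ■

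## VII. Model-Free Learning

With arbitrary labels, a wild set can do harm even though all concepts agree on it almost everywhere. If only some concepts can absorb the labels observed there, ERM will prefer those concepts. Pattern (F−) captures exactly this effect.

*Theorem 5:* For a concept class $\mathcal C$, the following are equivalent.

i) $\mathcal C$ contains none of (I), (F+), and (F−).

ii) For every $P$ there is a set $W$ as in Theorem 4 ii) with the following additional property. Almost surely, every label vector in $\{0,1\}^m$ that matches a concept at the sample points outside $W$ matches some concept at all the sample points.

iii) For every $P$ and $\epsilon>0$, we have $\sup_{\overline P}\overline P^m\{e_m>\epsilon\}\to0$, where the supremum is over all $\overline P$ with marginal $P$.

iv) ERM succeeds under every $\overline P$.

*Proof:* i) ⇒ ii) Take $W$ from Lemma 7. We claim that, for each finite $S$ and each concept $H$, almost every $z\in W$ receives both labels from concepts that agree with $H$ on $S$.

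By symmetry, it is enough to prove this on a set $E$ that is wild for $\mathcal C$. As shown in the proof of Theorem 4, $H$ is null on $E$. So $H$ itself supplies the label zero almost everywhere on $E$. If the label one were unavailable on a subset of $E$ of positive measure, Lemma 5 would give a Cantor set satisfying (F) inside that subset. This is (F−), and the claim follows.

Fix an index $j$ and a set of other indices. The points with those indices have only finitely many labelings. By the claim and Fubini's theorem, almost surely, if $x_j\in W$ then each of these labelings that matches a concept can be extended by either label at $x_j$ and still match a concept. There are finitely many choices of the indices, so this holds almost surely for all of them. Adding the sample points in $W$ one at a time proves ii).

ii) ⇒ iii) Let $J'$ and $\hat J'$ count only the errors made outside $W$. By the additional property, $\min\hat J=\min\hat J'$ almost surely. Since $\hat J'\le\hat J$, every minimizer of $\hat J$ also minimizes $\hat J'$. Moreover, $J-J'$ is the same for all concepts. Hence

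$$e_m\le2\sup_{C\in\mathcal C}|J'(C)-\hat J'(C)|.$$

Let $N(\mathbf x)$ be the number of traces of $\{C\setminus W\}$ on the sample. For given labels, there are at most $N(\mathbf x)$ error vectors outside $W$. Symmetrization and the usual bound on the maximum of finitely many Rademacher sums give

$$E\,e_m\le4\sqrt{\frac{2\,E\ln(2N(\mathbf x))}{m}}.$$

The right side depends on $\overline P$ only through $P$, and it tends to zero by Fact 1.

iii) ⇒ iv) This is immediate.

iv) ⇒ i) Theorem 4 excludes (I) and (F+). Suppose (F−) holds, say for $\mathcal C$, with data $K,S,H$. The set $S$ is nonempty, because some concepts meet $K$. Every trace on $K$ is countable. Indeed, an uncountable Borel set contains a Cantor set, and this would give (F+).

Define $\overline P$ as follows. With probability $3/4$, draw $x$ from a nonatomic measure on $K$ and label it one. With probability $1/4$, draw $x$ uniformly from $S$ and label it according to $H$. Since traces on $K$ are countable, $J^*=J(H)=3/4$.

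With probability tending to one, more than half of the samples are of the first kind. By (F), some concept contains all of them, so $\min\hat J<1/2$. A concept that agrees with $H$ on $S$ misses all of them, and has $\hat J>1/2$. Thus every empirical minimizer disagrees with $H$ somewhere on $S$, and its excess risk is at least $1/(4|S|)$. This contradicts iv). ■

In the last argument every empirical minimizer fails, so no rule for breaking ties can help.

## VIII. The Role of Representation

It was observed in [16, Section VII] that UCEP can be lost by changing concepts on null sets, while PAC learnability cannot. For universally PAC learnable classes, this is the only way in which UCEP can be lost. Part ii) below is essentially contained in [13] and is included to complete the picture.

*Theorem 6:* Let $\mathcal C$ be a concept class.

i) $\mathcal C$ has UCEP universally if and only if it contains neither (I) nor (F).

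ii) $\mathcal C$ is universally PAC learnable if and only if it does not contain (I). In that case, for every $P$, the concepts can be changed on $P$-null sets so that the resulting class has UCEP.

*Proof:* i) If neither pattern is present, Lemma 5 shows that there are no wild sets. Lemma 7 then gives UCEP. Conversely, use the measures from the proof of Theorem 4. Almost every sample lies in a concept of measure $1/2$ under (I). Under (F) it lies in a concept, or the complement of a concept, of measure zero.

ii) Under (I), the concepts $C_n$ are at mutual distance $1/2$ for the coin-tossing measure. By Fact 2, $\mathcal C$ is not PAC learnable under that measure.

Suppose (I) is absent. Fix $P$ and a countable $d_P$-dense subclass $\mathcal C_0$. A countable class cannot contain (F), so $\mathcal C_0$ has UCEP by part i). By Facts 1 and 2, $\mathcal C_0$ is totally bounded. Hence so is $\mathcal C$, which is therefore PAC learnable.

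For $C\in\mathcal C$, choose $C_n\in\mathcal C_0$ with $\sum_nd_P(C_n,C)<\infty$, taking a constant sequence if $C\in\mathcal C_0$. Let $C^*$ be a cluster point of this sequence in the product space $\{0,1\}^X$. Then $C^*\Delta C$ is null for the completed measure. On any given sample, infinitely many $C_n$ agree with $C^*$, while $P(C_n)\to P(C^*)$. Hence the largest deviation over the sets $C^*$ equals that over $\mathcal C_0$. ■

The representatives $C^*$ need not belong to the original class.

## IX. Conclusions

The largest asymptotic deviation of an admissible family, taken over all distributions, has been shown to equal a combinatorial index defined by separating finite sets from closed sets in a Cantor set. This gives necessary and sufficient conditions for the universal success of consistent algorithms, for universal PUAC learnability, and for universal uniform convergence. For concept classes, each of these properties, and also the success of ERM with arbitrary labels, is characterized by at most three forbidden patterns. Apart from the independent sequence, all of the patterns are variants of the class of finite sets used in [16].

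Two questions are not settled here. The first is to find the counterpart of Theorem 5 for real-valued hypotheses. The second is to characterize the classes for which *some* rule for choosing among the empirical minimizers succeeds universally.
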